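\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\one{{\mathbf{1}}}
\def\VSG{{\mathbf{VSG}}}
\def\AC{{\mathbf{AC}}}
\def\Ker{\mathop{\rm Ker}}
\def\Card{\mathop{\rm Card}}
\def\Tr{\mathop{\rm Tr}}
\def\Prob{\mathop{\rm Prob}}
\def\sd{\mathop{\rm sd}}
\def\sLP{s_{\rm LP}}
\def\cG{{\cal G}}
\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\qed{\hfill$\Box$}

\begin{document}

\title{Sharp limits of performance of the verifiable LP condition\\ for $\ell_1$-recovery with sign restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what sign restrictions contribute to the Linear Programming condition of Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski for exact $\ell_1$-recovery of $s$-sparse signals. If the sensing matrix may be chosen freely, they reduce the number of rows needed to satisfy the condition by at most one. As a result, an $m\times n$ matrix with $n\geq m+2$ can satisfy it only if $(2s-1)^2<(m+1)(n-1)/(n-m-1)$, and this bound is attained for infinitely many $m,n$. If the kernel of the matrix is invariant under a transitive group of permutations, nonnegativity of the signal is worth exactly the all-ones row. For Gaussian matrices with $m/n\to\delta\in(0,1)$, the certified sparsity divided by $\sqrt n$ converges in probability to an explicit function of $\delta$, the same with and without sign restrictions.
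\end{abstract}

\section{Introduction}

Suppose that a signal $w\in\bR^n$ is observed through $y=Aw$, where $A\in\bR^{m\times n}$, and that the signs of some of its entries are known. After negating columns of $A$, this knowledge reads $w_i\geq0$ for $i$ in a given set $P_+\subset\{1,...,n\}$. The $\ell_1$-recovery of $w$ solves
\[
\min_x\left\{\|x\|_1:\ Ax=y,\ x_i\geq0\ \forall i\in P_+\right\}.
\]
The matrix $A$ is called \emph{$s$-semigood} if every admissible $w$ with at most $s$ nonzero entries is the unique solution. Sign information can help a great deal. For nonnegative signals there are $s$-semigood matrices with $2s+1$ rows and any larger number of columns \cite{DT}, while without signs the number of rows has to grow with $n$.

Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} introduced a sufficient condition $\VSG_s$ for $s$-semigoodness which is verifiable by Linear Programming (LP). It extends the unsigned condition of \cite{JN}, and in their experiments it often certified a larger $s$. The question we address is:
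\begin{quote}
\emph{How large an $s$ can $\VSG_s$ certify, and how much of it is due to the sign restrictions?}
\end{quote}

The closest earlier result is \cite[Proposition 5.1]{JKN}, which gives $s\leq2\sqrt{2m}+1$ provided that $n>2(2\sqrt{2m}+1)^2$. Its unsigned prototype is in \cite{JN}, and a semidefinite counterpart is in \cite{dAEG}. The proviso forces $n>16m$, so this bound covers none of the experiments in \cite{JKN}. For Gaussian matrices, the condition is known to certify $s$ of order $\sqrt{m/\ln(n/m)}$, see \cite[Section 4.1]{JKN} and the related estimates in \cite{TN}. All these results leave constant factors open, and a constant factor is what the experiments suggest that the signs gain.

Our results are as follows.
\begin{enumerate}
\item In Section \ref{sec:form} we show that for nonnegative signals, $\VSG_s$ holds for some values of its parameters if and only if the dual certificates of recovery can be chosen to depend additively on the support. Our upper bounds therefore apply to all certificates of this kind.
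\item In Section \ref{sec:limits} we turn any matrix satisfying $\VSG_s$ into a matrix with one more row which passes the simplest unsigned test at the same level $s$. This yields a bound on $s$ for all $n\geq m+2$, attained for infinitely many sizes. For $n\gg m$ it replaces $2\sqrt{2m}+1$ with $(\frac12+o(1))\sqrt m$.
\item In Section \ref{sec:sym} we find the certified level exactly when $\Ker A$ has a transitive group of permutation symmetries. This covers submatrices of the Hadamard matrix and the trigonometric example of \cite{JKN}.
\item In Section \ref{sec:gauss} we find the certified level of Gaussian matrices with $m/n\to\delta\in(0,1)$, up to a factor $1+o(1)$. It does not depend on $P_+$. Section \ref{sec:num} compares the formula with the computations reported in \cite{JKN}.
\end{enumerate}
Our upper bounds concern the LP condition. They do not bound the true level of semigoodness, nor the level certified by the semidefinite condition of \cite[Section 6]{JKN}.

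\section{A parameter-free form of the verifiable condition}\label{sec:form}

We write $A_j$ for the columns of $A$, $\one$ for the all-ones vector, and $[a]_+=\max[a,0]$. The sum of the $k$ largest magnitudes of entries of $x$ is $\|x\|_{k,1}$, with $\|x\|_{0,1}=0$. Throughout, $1\leq s\leq n-1$.

Given $\xi\in[0,1)$ and $\theta\geq1$, let $\theta_i=\theta$ for $i\in P_+$ and $\theta_i=1$ otherwise, and let $\omega_i=1+\theta_i\xi$. Let $\Phi_s(z)$ be the $\|\cdot\|_{s,1}$-norm of the vector with entries $\omega_i[z_i]_+$, $i\in P_+$, and $\omega_i|z_i|$, $i\notin P_+$. We allow the condition of \cite[Section 4.1]{JKN} to use any values of its parameters, so that its norm bounds on $Y$ and $v$ can be dropped:
\begin{quote}
$\VSG_s$: \emph{for some $\xi\in[0,1)$, $\theta\geq1$, $Y\in\bR^{m\times n}$ and $v\in\bR^m$, the columns $C_j$ of $I-Y^TA$ satisfy}
\begin{equation}\label{vsg}
\Phi_s(-C_j)+A_j^Tv\leq\xi,\qquad\Phi_s(C_j)-A_j^Tv\leq\theta_j\xi,\qquad1\leq j\leq n.
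\end{equation}
\end{quote}
Let $\sLP(A,P_+)$ be the largest $s$ for which $\VSG_s$ holds, or $0$ if there is none. For nonnegative signals we write $s_+(A)=\sLP(A,\{1,...,n\})$.

The simplest unsigned test of \cite{JN} uses the quantity
\[
\alpha(A)=\max\left\{\|x\|_\infty:\ Ax=0,\ \|x\|_1\leq1\right\}=\min_Y\max_{i,j}\left|[I-Y^TA]_{ij}\right|,
\]
where the second equality is LP duality. Let $s_1(A)$ be the largest $s\leq n-1$ with $2s\alpha(A)<1$, or $0$ if there is none.

Finally, consider the following condition on \emph{additive certificates}:
\begin{quote}
$\AC_s$: \emph{there exist $v,y_1,...,y_n\in\bR^m$ such that for every set $J$ with $\Card(J)\leq s$, the vector $f=A^T(v+\sum_{i\in J}y_i)$ satisfies $f_j\geq1$ for $j\in J$ and $f_j<1$ for $j\notin J$.}
\end{quote}

\begin{proposition}\label{prop:form}
{\rm (i)} For $P_+=\{1,...,n\}$, the conditions $\VSG_s$ and $\AC_s$ are equivalent.

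{\rm (ii)} For every $A$ and $P_+$, one has $s_1(A)\leq\sLP(A,P_+)\leq s_+(A)$.
\end{proposition}

It is thus enough to bound $s_+$ from above. For particular matrices we shall do this with the following obstruction.

\begin{lemma}\label{lem:obs}
Let $X\in\bR^{n\times n}$ satisfy $AX=0$ and, for all $i,j$,
\[
X_{jj}=1,\qquad|X_{ji}|\leq1,\qquad\sum_k[X_{jk}]_+\leq s,\qquad\sum_k[-X_{jk}]_+\leq s.
\]
Then $s_+(A)<s$.
\end{lemma}
Both statements are proved in Appendix \ref{app:form}.

\section{Limits of performance}\label{sec:limits}

Let $R(n,s)$ be the least rank of an $n\times n$ matrix $G$ such that all entries of $I-G$ are less than $1/(2s)$ in magnitude.

\begin{proposition}\label{prop:row}
Let an $m\times n$ matrix $A$ satisfy $\VSG_s$ for some $P_+$. Then there exist $r\in\bR^n$ and a nonsingular $n\times n$ matrix $M$ such that the $(m+1)\times n$ matrix
\[
A'=\left[\begin{array}{c}A\\ r^T\end{array}\right]M^{-1}
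\]
satisfies $2s\alpha(A')<1$. When $P_+=\emptyset$, the row $r^T$ can be omitted.

Consequently, for every $P_+$ the least number of rows in a matrix with $n$ columns satisfying $\VSG_s$ is $R(n,s)$ or $R(n,s)-1$. For $P_+=\emptyset$ it is $R(n,s)$.
\end{proposition}

The trace argument behind the Welch bound \cite{Welch} now gives the following.

\begin{corollary}\label{cor:welch}
If $n\geq m+2$ and an $m\times n$ matrix satisfies $\VSG_s$ for some $P_+$, then
\begin{equation}\label{welch}
s<\frac12+\frac12\sqrt{\frac{(m+1)(n-1)}{n-m-1}}.
\end{equation}
When $P_+=\emptyset$, this holds with $m$ in place of $m+1$ in both occurrences.
\end{corollary}

Neither the bound nor the extra row can be improved.

\begin{proposition}\label{prop:sharp}
Let $\ell$ be a positive integer.

{\rm (i)} If $m=4^\ell$ and $(m+1)(1+\sqrt m/2)\leq n\leq m(m+2)/2$, then for every $P_+$ the maximum of $\sLP(A,P_+)$ over $m\times n$ matrices is exactly $\sqrt m/2$.

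{\rm (ii)} If $n=4^\ell$ and $m=(n+\sqrt n)/2-1$, some $m\times n$ submatrix $A$ of the Hadamard matrix has $s_+(A)=\sqrt n/2$. This is the largest value allowed by \eqref{welch}.

{\rm (iii)} If $n\geq8$ is even and $m=n-2$, some $m\times n$ matrix has $s_+(A)=n/2-1$, while every $m\times n$ matrix has $\sLP(A,\emptyset)<n/2-1$.
\end{proposition}
Proposition \ref{prop:row} and Corollary \ref{cor:welch} are proved in Appendix \ref{app:row}, and Proposition \ref{prop:sharp} in Appendix \ref{app:sharp}.

\paragraph{Where the proof differs from the earlier one.}
A bound on $\|C_j\|_{s,1}$ permits a few large entries in each column, and in \cite{JKN} these are charged to the Frobenius norm. This costs a constant factor and requires $n$ to be much larger than $m$. We show that the large entries form a diagonally dominant matrix $M$, which can be divided out at no cost. The sign restrictions only shift the range of the small entries in each column, and such a shift has rank one.

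\paragraph{Other consequences.}
Any lower bound on the rank of a perturbed identity matrix, such as those of Alon \cite{Alon} for large $n$ and of Bukh and Cox \cite{BC} for small $n-m$, now limits $\VSG_s$. Also, the condition $\overline{\VSG}_s$ which justifies the Matching Pursuit algorithm in \cite[Section 8]{JKN} implies $\VSG_s$, so all our upper bounds apply to it.

\section{Sensing matrices with symmetries}\label{sec:sym}

Proposition \ref{prop:row} changes the matrix. In the presence of symmetry no change of variables is needed, and the extra row is explicit. Let $A^+$ be $A$ with the row $\one^T$ appended.

\begin{proposition}\label{prop:sym}
Suppose that $\Ker A$ is invariant under a transitive group of permutations of the coordinates. Then
\[
s_+(A)=s_1(A^+).
\]
If, in addition, $\one^T$ is in the row space of $A$, then $\sLP(A,P_+)=s_1(A)$ for every $P_+$.
\end{proposition}

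The assumption holds for any set of rows of the Hadamard matrix $[(-1)^{a\cdot b}]_{a,b\in\{0,1\}^d}$, with the group of translations modulo 2. It also holds, with the group of cyclic shifts, for real Fourier matrices which contain both the cosine and the sine row of each selected frequency.

In particular, let $m=2d+1<n$, and let the rows of $A$ be the functions $1,\cos k\phi,\sin k\phi$, $1\leq k\leq d$, on the grid $\phi_j=2\pi j/n$. This matrix is $d$-semigood for nonnegative signals. It is shown in \cite[Section 5]{JKN}, by averaging over cyclic shifts, that $s_+(A)\leq2$ when $n>4\pi d$. We can treat all $n$.

\begin{corollary}\label{cor:trig}
For the trigonometric matrix and every $P_+$, the condition $\VSG_s$ holds if $s<\frac{n}{2(n-m)}$ and fails if $s\geq\frac{n}{n-m}$. In particular, $s_+(A)\leq1$ when $n\geq2m$.
\end{corollary}
The proofs are in Appendix \ref{app:sym}.

\section{Gaussian sensing matrices}\label{sec:gauss}

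For $\delta\in(0,1)$ and $g\sim\cN(0,1)$, define $t=t(\delta)>0$ and $\psi(\delta)$ by
\begin{equation}\label{psi}
\Prob\{|g|>t\}=\delta,\qquad\psi(\delta)=\left(\frac{\bE[|g|-t]_+}{t}\right)^{1/2}=\left(\sqrt{\frac2\pi}\,\frac{e^{-t^2/2}}{t}-\delta\right)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $A$ be an $m\times n$ matrix with independent $\cN(0,1)$ entries, or such a matrix with its columns scaled to unit Euclidean length. If $n\to\infty$ and $m/n\to\delta\in(0,1)$, then
\[
\frac{s_1(A)}{\sqrt n}\to\frac{\psi(\delta)}2\qquad\hbox{and}\qquad\frac{s_+(A)}{\sqrt n}\to\frac{\psi(\delta)}2
\]
in probability. Hence $\sLP(A,P_+)/\sqrt n$ has the same limit, uniformly in $P_+$.
\end{proposition}
The proof is in Appendix \ref{app:gauss}.

\paragraph{Origin of the constant.}
The least $\ell_1$-norm of a representation of one column of $A$ by the others is about $\psi(\delta)\sqrt n$. This is a standard computation in the style of \cite{Stojnic,ALMT}, and it gives the limit of $s_1$. The new part is the upper bound on $s_+$. To apply Lemma \ref{lem:obs}, we need nearly optimal representations of all $n$ columns which together put nearly the same load on \emph{every} coordinate. We obtain them from a smoothed $\ell_1$-minimization, whose expected loads turn out to be Lipschitz functions of the matrix.

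\paragraph{Comparison with the best matrices.}
In this regime \eqref{welch} reads $s\leq(\frac12+o(1))\sqrt{n\delta/(1-\delta)}$. The ratio of the Gaussian level to this bound tends to $\psi(\delta)\sqrt{(1-\delta)/\delta}$. The latter is about $0.665$ at $\delta=\frac12$, and tends to $\sqrt{2/\pi}$ as $\delta\to1$.

\section{Numerical comparison}\label{sec:num}

We ran no new experiments. The table below sets our formulas beside the certified levels reported in \cite[Table 1]{JKN} for Gaussian matrices with $n=256$, two instances for each $m$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$m$&128&152&178&204&230&242\\
\hline\hline
largest $s$ allowed by \eqref{welch}&8&10&12&16&24&35\\
$\frac12\psi(m/n)\sqrt n$&5.3&6.7&8.7&11.9&18.4&26.1\\
\hline
reported, nonnegative signals&5&7&9&12&19&27\\
reported, unsigned LP condition&5&6&8&11&16--17&22--23\\
reported, $s_1(A)$&4--5&6&7&10&14&19--20\\
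\hline
\end{tabular}
\end{center}

Proposition \ref{prop:gauss} is asymptotic and guarantees nothing at $n=256$, yet the formula is within one unit of every level reported for nonnegative signals. The proposition does show that the relative gaps between the last three rows are a finite-size effect: they vanish as $n$ grows with $m/n$ fixed. The levels reported for Rademacher matrices are nearly the same, but our proof does not cover these matrices.

For Hadamard matrices, \cite{JKN} reports no gain from the signs in ten instances out of twelve. By Proposition \ref{prop:sym}, in exact arithmetic a gain is possible only if the all-ones row is not among the rows drawn.

\appendix

\section{Proofs of Proposition \ref{prop:form} and Lemma \ref{lem:obs}}\label{app:form}

Given $Y=[y_1,...,y_n]$ and $v$, set $Z=Y^TA$ and $\nu=A^Tv$. Let $p^j,q^j\in\bR^{n-1}$ have the entries $[Z_{ij}]_+$ and $[-Z_{ij}]_+$, $i\neq j$, respectively. In $\AC_s$ we have $f_j=\nu_j+\sum_{i\in J}Z_{ij}$. Taking the worst $J$ for each $j$, we see that $(Y,v)$ certifies $\AC_s$ if and only if
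\begin{equation}\label{ac}
\nu_j+\|p^j\|_{s,1}<1\leq\nu_j+Z_{jj}-\|q^j\|_{s-1,1},\qquad1\leq j\leq n.
\end{equation}
In particular, $\AC_s$ implies that
\begin{equation}\label{dom}
Z_{jj}>\|p^j\|_{s,1}+\|q^j\|_{s-1,1},\qquad1\leq j\leq n.
\end{equation}

\paragraph{$\VSG_s$ for any $P_+$ implies $\AC_s$.}
Let \eqref{vsg} hold. Given $J$ with $\Card(J)\leq s$, let $u_i=\omega_i$ for $i\in J$ and $u_i=0$ otherwise. Then $u^Tz\leq\Phi_s(z)$ for all $z$. The vector $f=A^T(v+Yu)$ has the entries $f_j=\nu_j+u_j-u^TC_j$, so that
\[
f_j\geq\nu_j+\omega_j-\Phi_s(C_j)\geq1\quad(j\in J),\qquad f_j\leq\nu_j+\Phi_s(-C_j)\leq\xi<1\quad(j\notin J).
\]
Thus $v,\omega_1y_1,...,\omega_ny_n$ certify $\AC_s$.

\paragraph{$\AC_s$ implies $\VSG_s$ for $P_+=\{1,...,n\}$.}
Let \eqref{ac} hold. Choose $\xi\in(0,1)$ with $\nu_j+\|p^j\|_{s,1}\leq\xi$ for all $j$. Then choose $\theta\geq1$ so that $\omega=1+\theta\xi\geq2\max_{i,j}|Z_{ij}|$. Let $C_j$ be the columns of $I-(Y/\omega)^TA$. The $j$-th entry of $\omega C_j$ is $\omega-Z_{jj}$, which is nonnegative and is the largest entry. Hence
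\[
\Phi_s(-C_j)=\|p^j\|_{s,1}\leq\xi-\nu_j,\qquad\Phi_s(C_j)=\omega-Z_{jj}+\|q^j\|_{s-1,1}\leq\omega-1+\nu_j=\theta\xi+\nu_j,
\]
which is \eqref{vsg}. This proves (i) and the second inequality in (ii).

For the first inequality, let $2s\alpha(A)<1$ and let $Y$ attain $\alpha(A)$. Take $\theta=1$, $v=0$ and $\xi<1$ with $s\alpha(A)\leq\xi/(1+\xi)$. Then $\Phi_s(\pm C_j)\leq(1+\xi)s\alpha(A)\leq\xi$. \qed

\paragraph{Proof of Lemma \ref{lem:obs}.}
If $s_+(A)\geq s$, some $Z=Y^TA$ satisfies \eqref{dom}. The off-diagonal entries in the $j$-th row of $X$ lie in $[-1,1]$. Their positive parts sum to at most $s-1$, and their negative parts to at most $s$. Therefore
\[
\sum_iZ_{ij}X_{ji}\geq Z_{jj}-\sum_{i\neq j}q^j_i[X_{ji}]_+-\sum_{i\neq j}p^j_i[-X_{ji}]_+\geq Z_{jj}-\|q^j\|_{s-1,1}-\|p^j\|_{s,1}>0.
\]
Summing over $j$ gives $\Tr(ZX)>0$, while $ZX=Y^TAX=0$. \qed

\section{Proofs of Proposition \ref{prop:row} and Corollary \ref{cor:welch}}\label{app:row}

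The next lemma is a weighted form of the classical estimate for the inverse of a diagonally dominant matrix \cite{Varah}.

\begin{lemma}\label{lem:dd}
Let $M,E\in\bR^{n\times n}$ and $\tau_1,...,\tau_n\geq0$ satisfy, for all $i,j$,
\[
|E_{ij}|\leq\tau_j,\qquad d_j:=M_{jj}-\sum_{k\neq j}|M_{kj}|>2s\tau_j.
\]
Then $M$ is nonsingular, and all entries of $EM^{-1}$ are less than $1/(2s)$ in magnitude.
\end{lemma}
\textbf{Proof.} For every $z\in\bR^n$,
\[
\|Mz\|_1\geq\sum_i\Big(M_{ii}|z_i|-\sum_{j\neq i}|M_{ij}||z_j|\Big)=\sum_jd_j|z_j|.
\]
Thus $M$ is nonsingular. If $z$ is a column of $M^{-1}$, then $z\neq0$ and $\sum_jd_j|z_j|\leq1$. Hence $\|Ez\|_\infty\leq\sum_j\tau_j|z_j|<1/(2s)$. \qed

\paragraph{General $P_+$.}
By Appendix \ref{app:form}, some $Z=Y^TA$ satisfies \eqref{dom}. We construct $M$, $E$ and $r$ column by column. Fix $j$, let $p_*$ and $q_*$ be the $s$-th largest entries of $p^j$ and $q^j$, and set
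\[
\tau_j=\frac{p_*+q_*}2,\qquad r_j=\frac{p_*-q_*}2.
\]
For $i\neq j$, let $\bar Z_{ij}$ be the point of the segment $[-q_*,p_*]=[r_j-\tau_j,r_j+\tau_j]$ closest to $Z_{ij}$. Define
\[
M_{ij}=Z_{ij}-\bar Z_{ij},\quad E_{ij}=r_j-\bar Z_{ij}\quad(i\neq j),\qquad M_{jj}=Z_{jj}+q_*,\quad E_{jj}=\tau_j.
\]
Then $|E_{ij}|\leq\tau_j$ and $Z_{ij}=M_{ij}-E_{ij}+r_j$ for all $i$, including $i=j$. Moreover,
\[
\sum_{i\neq j}|M_{ij}|=\sum_{i\neq j}[p^j_i-p_*]_++\sum_{i\neq j}[q^j_i-q_*]_+=\|p^j\|_{s,1}-sp_*+\|q^j\|_{s-1,1}-(s-1)q_*.
\]
By \eqref{dom}, $d_j>q_*+sp_*+(s-1)q_*=2s\tau_j$, so Lemma \ref{lem:dd} applies. Since $Z-\one r^T=M-E$, we have
\[
[Y^T,\,-\one]\,A'=(Z-\one r^T)M^{-1}=I-EM^{-1},
\]
whence $2s\alpha(A')<1$.

\paragraph{The case $P_+=\emptyset$.}
Adding the two inequalities in \eqref{vsg} gives $\|C_j\|_{s,1}\leq\xi/(1+\xi)<1/2$. Let $\tau_j$ be the $s$-th largest magnitude in $C_j$. Clip the entries of $C_j$ to $[-\tau_j,\tau_j]$ to get $E_j$, and let $B_j=C_j-E_j$. Then $s\tau_j+\|B_j\|_1=\|C_j\|_{s,1}<1/2$. For $M=I-B$ we obtain $d_j\geq1-\|B_j\|_1>2s\tau_j$ and $Y^TAM^{-1}=I-EM^{-1}$. By Lemma \ref{lem:dd}, $2s\alpha(AM^{-1})<1$.

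\paragraph{The number of rows.}
The matrix $I-EM^{-1}$ has rank at most $m+1$, and at most $m$ if $P_+=\emptyset$. This gives the lower bounds. Conversely, a matrix $G$ attaining $R(n,s)$ factors as $Y^TA$, where $A$ has $R(n,s)$ rows. Then $2s\alpha(A)<1$, and Proposition \ref{prop:form}(ii) applies. \qed

\paragraph{Proof of Corollary \ref{cor:welch}.}
Let $k=m+1$, or $k=m$ if $P_+=\emptyset$. Divide each row of $I-EM^{-1}$ by its diagonal entry, which exceeds $1-1/(2s)$. The resulting matrix $G$ has rank at most $k$ and unit diagonal, and its other entries are less than $1/(2s-1)$ in magnitude. The trace is at most the sum of the singular values. With $\|\cdot\|_F$ the Frobenius norm, we get
\[
n^2=(\Tr G)^2\leq k\|G\|_F^2<k\left(n+\frac{n(n-1)}{(2s-1)^2}\right).
\]
That is, $(2s-1)^2<k(n-1)/(n-k)$. \qed

\section{Proofs of Proposition \ref{prop:sym} and Corollary \ref{cor:trig}}\label{app:sym}

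Let $\Gamma$ be the group, viewed as a group of permutation matrices. It also preserves $\Ker A^+=\Ker A\cap\one^\perp$.

\paragraph{Upper bound.}
Suppose that $2s\alpha(A^+)\geq1$. Then there exist $x\in\Ker A^+$ and an index $k$ with $x_k=\|x\|_\infty=1$ and $\|x\|_1\leq2s$. Since $\one^Tx=0$, each of $\sum_i[x_i]_+$ and $\sum_i[-x_i]_+$ is at most $s$. With $e_k$ the $k$-th basis vector, set
\[
X=\frac n{|\Gamma|}\sum_{\Pi\in\Gamma}(\Pi x)(\Pi e_k)^T.
\]
By transitivity, the $i$-th column of $X$ is the average of $\Pi x$ over those $\Pi$ which map $e_k$ to $e_i$. Hence $AX=0$, $X_{ii}=1$ and $|X_{ji}|\leq1$. By convexity and transitivity,
\[
\sum_i[\pm X_{ji}]_+\leq\frac n{|\Gamma|}\sum_{\Pi\in\Gamma}[\pm(\Pi x)_j]_+=\sum_i[\pm x_i]_+\leq s.
\]
Lemma \ref{lem:obs} gives $s_+(A)<s$. Thus $s_+(A)\leq s_1(A^+)$.

\paragraph{Lower bound.}
The orthogonal projection of $\one$ onto $\Ker A$ is fixed by $\Gamma$, and so is a multiple of $\one$. If it is zero, then $\one^T$ is in the row space of $A$ and $\Ker A^+=\Ker A$. In this case the upper bound and Proposition \ref{prop:form}(ii) give both claims.

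Otherwise $\Ker A=\Ker A^+\oplus\bR\one$. Let $\tau=\alpha(A^+)$ and $2s\tau<1$. There is a matrix $H$ with $|H_{ij}|\leq\tau$ and $Hx=x$ on $\Ker A^+$. Replacing $H$ with the average of $\Pi H\Pi^T$ over $\Gamma$, we may assume that it commutes with $\Gamma$. Then $H\one=h\one$ with $|h|\leq n\tau$. Set
\[
c=\frac{1-h}n>-\tau,\qquad Z=I-H-c\,\one\one^T.
\]
The matrix $Z$ vanishes on $\Ker A^+$ and on $\one$, so $Z=Y^TA$ for some $Y$. It commutes with $\Gamma$, so its columns are permutations of each other and its diagonal is constant. In particular, all column sums are equal, and they are zero because $Z\one=0$.

We claim that \eqref{dom} holds. If $c\leq\tau$, then
\[
\|p^j\|_{s,1}+\|q^j\|_{s-1,1}\leq s(\tau-c)+(s-1)(\tau+c)=(2s-1)\tau-c<1-\tau-c\leq Z_{jj}.
\]
If $c>\tau$, all off-diagonal entries of $Z$ are negative. Then $p^j=0$ and $Z_{jj}=\|q^j\|_1>\|q^j\|_{s-1,1}$, since $s\leq n-1$.

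The number $b=Z_{jj}-\|q^j\|_{s-1,1}$ does not depend on $j$ and exceeds $\|p^j\|_{s,1}\geq0$. So $Y/b$ and $v=0$ satisfy \eqref{ac}, and $s_+(A)\geq s$. \qed

\paragraph{Proof of Corollary \ref{cor:trig}.}
By Proposition \ref{prop:sym}, $\VSG_s$ is equivalent to $2s\alpha(A)<1$. The orthogonal projector onto $\Ker A$ has constant diagonal $(n-m)/n$, which also bounds its other entries. Hence $\alpha(A)\leq(n-m)/n$.

In the other direction, let $k=\lceil(n-m)/2\rceil$ and consider the modulated Fej\'er kernel
\[
x_j=\cos((d+k)\phi_j)\,\Big|\frac1k\sum_{l=0}^{k-1}e^{{\rm i}l\phi_j}\Big|^2,\qquad0\leq j<n.
\]
The magnitudes of its frequencies lie between $d+1$ and $d+2k-1\leq n-d-1$, so $Ax=0$. Also $x_0=1$, and $\|x\|_1\leq n/k$ by Parseval's identity. Hence $\alpha(A)\geq k/n\geq(n-m)/(2n)$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

If $A$ has unit columns whose pairwise inner products are at most $\mu$ in magnitude, then the choice $Y=A/(1+\mu)$ shows that $\alpha(A)\leq\mu/(1+\mu)$; cf.\ \cite[Section 8]{JKN}.

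(i) For $m=4^\ell$, there are $m/2+1$ orthonormal bases of $\bR^m$ such that vectors from different bases have inner products $\pm1/\sqrt m$ \cite{CCKS}. Any $n$ of these vectors form a matrix with $\alpha(A)\leq1/(\sqrt m+1)$, so $s_1(A)\geq\sqrt m/2$. On the other hand, the lower bound on $n$ gives
\[
\frac{(m+1)(n-1)}{n-m-1}=m+1+\frac{m(m+1)}{n-m-1}\leq(\sqrt m+1)^2.
\]
By \eqref{welch}, $s<\sqrt m/2+1$.

(ii) We use the classical construction of frames from difference sets \cite{XZG}. Index the rows of the Hadamard matrix by pairs $(a,b)\in\{0,1\}^\ell\times\{0,1\}^\ell$. Let $A^+$ consist of the rows with $a\cdot b$ even. There are $(n+\sqrt n)/2=m+1$ of them, and one is $\one^T$. Let $A$ consist of the other $m$ rows.

All Walsh coefficients of $(-1)^{a\cdot b}$ equal $\pm\sqrt n$, so distinct columns of $A^+$ have inner products $\pm\sqrt n/2$. After normalization, $\mu=1/(\sqrt n+1)$, whence $\alpha(A^+)\leq1/(\sqrt n+2)$. Proposition \ref{prop:sym} gives $s_+(A)\geq\sqrt n/2$. The right-hand side of \eqref{welch} equals $\sqrt n/2+1$.

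(iii) Let $\Ker A$ be spanned by the indicators of the two halves of $\{1,...,n\}$. Proposition \ref{prop:sym} applies, and $\Ker A^+$ is spanned by a $\pm1$ vector. So $\alpha(A^+)=1/n$ and $s_+(A)=n/2-1$. For $P_+=\emptyset$ and $s=n/2-1$, Corollary \ref{cor:welch} would require $(n-3)^2<(n-2)(n-1)/2$, which is false for $n\geq8$. \qed

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

We say that an event holds \emph{w.h.p.} if its probability tends to 1. We use three known facts.
\begin{itemize}
\item[(F1)] \cite[Theorems 3.20 and 5.6]{BLM} If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then ${\rm Var}\,F\leq L^2$ and $\Prob\{|F-\bE F|>u\}\leq2e^{-u^2/(2L^2)}$.
\item[(F2)] \cite[Theorem II.13]{DS} With probability at least $1-2e^{-u^2/2}$, the singular values of an $m\times N$ standard Gaussian matrix, $m\leq N$, are within $\sqrt m+u$ of $\sqrt N$.
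\item[(F3)] \cite[Theorem I]{ALMT} For a closed convex cone $\cK\subset\bR^d$ with polar $\cK^\circ$ and for $g\sim\cN(0,I_d)$, let
\[
\sd(\cK)=\bE\,{\rm dist}^2(g,\cK^\circ)=\bE\Big(\max_{u\in\cK,\,\|u\|_2\leq1}g^Tu\Big)^2.
\]
Let $\epsilon\in(0,1)$ and $b=\sqrt{8d\ln(4/\epsilon)}$. The kernel of an $m\times d$ standard Gaussian matrix, $m<d$, contains a nonzero point of $\cK$ with probability at most $\epsilon$ if $\sd(\cK)\leq m-b$, and at least $1-\epsilon$ if $\sd(\cK)\geq m+b$.
\end{itemize}
Let $t$ and $\psi=\psi(\delta)$ be as in \eqref{psi}. Let $\eta(u)={\rm sign}(u)[|u|-t]_+$, applied to vectors entrywise, and let $\beta=t\psi^2$. For a scalar $g\sim\cN(0,1)$, integration by parts and the identity $\eta(u)^2=u\eta(u)-t|\eta(u)|$ give
\begin{equation}\label{mom}
\bE|\eta(g)|=\beta,\qquad\bE\,g\eta(g)=\delta,\qquad\bE\,\eta(g)^2=\delta-t\beta.
\end{equation}
Until the last paragraph, the entries of $A$ are independent $\cN(0,1)$.

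\subsection{Lower bound on $s_1(A)$}

Fix $\gamma\in(0,\psi)$, let $N=n-1$, and let
\[
\cK=\{(x_0,x)\in\bR\times\bR^N:\ \|x\|_1\leq\gamma\sqrt N\,x_0\}.
\]
For any $(g_0,g)$, the point $(-\gamma t\sqrt N,\,g-\eta(g))$ lies in $\cK^\circ$, because $\|g-\eta(g)\|_\infty\leq t$. By \eqref{mom},
\[
\sd(\cK)\leq1+N(\gamma^2t^2+\delta-t\beta)=1+N\big(\delta-t^2(\psi^2-\gamma^2)\big).
\]
For large $n$ we may therefore apply (F3) with $\epsilon=n^{-2}$, with each of the $n$ coordinates in the role of $x_0$. W.h.p., every $x\in\Ker A$ then satisfies $\|x\|_1\geq\gamma\sqrt N\|x\|_\infty$. So $s_1(A)\geq\gamma\sqrt N/2-1$ w.h.p.

\subsection{Representations with uniform loads}

\begin{lemma}\label{lem:dec}
For every $\gamma_1>\psi$ there exists $\delta'>\delta$ with the following property. Let $N\to\infty$ and $m/N\to\delta_0$, where $0<\delta_0<\min[\delta',1]$. Let $D$ be an $m\times N$ matrix with independent $\cN(0,1/N)$ entries. Then there exist a constant $L$ independent of $N$, a set $\cG$ of matrices and a continuous map $x:\bR^m\times\cG\to\bR^N$ such that:

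{\rm (a)} on $\cG$, the map $a\mapsto x(a,D)$ is odd, $L$-Lipschitz, and satisfies $Dx(a,D)=a$;

{\rm (b)} w.h.p., $D\in\cG$ and $\max_j\bE_a|x_j(a,D)|\leq\gamma_1$, where $\bE_a$ is the expectation over $a\sim\cN(0,I_m)$.
\end{lemma}

\textbf{Proof.} $1^0$. \emph{A good representation exists.} Fix $\gamma\in(\psi,\gamma_1)$, and let
\[
\rho=\gamma/\beta,\qquad\delta'=\frac{\delta^2}{\delta-t\beta+\beta^2/\gamma^2}.
\]
Since $\beta^2/\gamma^2<\beta^2/\psi^2=t\beta$, we have $\delta'>\delta$. Consider the cone
\[
\cK=\{(x_0,x)\in\bR\times\bR^N:\ \|x\|_1\leq\gamma\sqrt N\,x_0,\ \|x\|_2\leq\rho x_0\}.
\]
For a standard Gaussian vector $(g_0,g)$, let $u=(u_0,\eta(g))$ with $u_0=\|\eta(g)\|_1/(\gamma\sqrt N)$. By \eqref{mom} and the law of large numbers, in probability,
\[
\frac{\|\eta(g)\|_2}{u_0}\to\rho\sqrt{\delta-t\beta}<\rho,\qquad\frac{(g_0,g)^Tu}N\to\delta,\qquad\frac{\|u\|_2^2}N\to\delta-t\beta+\frac{\beta^2}{\gamma^2}.
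\]
Thus $u\in\cK$ w.h.p., and $\liminf\sd(\cK)/N\geq\delta'>\delta_0$.

Let $a\sim\cN(0,I_m)$ be independent of $D$. By (F3), the kernel of $[-a,\sqrt ND]$ w.h.p.\ contains a nonzero point $(x_0,x)$ of $\cK$. Necessarily $x_0>0$, and $\tilde x=\sqrt Nx/x_0$ satisfies
\begin{equation}\label{feas}
D\tilde x=a,\qquad\|\tilde x\|_1\leq\gamma N,\qquad\|\tilde x\|_2^2\leq\rho^2N.
\end{equation}

$2^0$. \emph{Definition of the map.} Choose $\varepsilon>0$ with $\gamma_2:=\gamma+\varepsilon+\varepsilon\rho^2/2<\gamma_1$, and let $h(u)=\sqrt{u^2+\varepsilon^2}+\varepsilon u^2/2$. Then
\[
|u|\leq h(u)\leq|u|+\varepsilon+\varepsilon u^2/2,\qquad\varepsilon\leq h''(u)\leq\varepsilon+1/\varepsilon.
\]
Let $\cG$ be the set of $m\times N$ matrices whose $m$ singular values lie in $[(1-\sqrt{\delta_0})/2,\,3]$. By (F2), $D\in\cG$ w.h.p. For $D\in\cG$, let $x(a,D)$ minimize $\sum_jh(x_j)$ subject to $Dx=a$. Together with its Lagrange multiplier $\lambda(a,D)$, it is the unique solution of
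\[
h'(x)-D^T\lambda=0,\qquad Dx=a.
\]
By uniqueness, both $x$ and $\lambda$ are odd in $a$. Comparison with \eqref{feas} shows that, w.h.p.\ over $(a,D)$,
\begin{equation}\label{l1}
\|x(a,D)\|_1\leq\gamma_2N.
\end{equation}

$3^0$. \emph{Stability.} Fix $D\in\cG$. Consider two solutions of the system $h'(x)-D^T\lambda=p$, $Dx=q$, with two different right-hand sides, and denote differences by $\Delta$. By the mean value theorem, $\Delta h'(x)=\Lambda\Delta x$ for a diagonal matrix $\Lambda$ with diagonal entries in $[\varepsilon,\varepsilon+1/\varepsilon]$. Hence
\[
\Delta\lambda=(D\Lambda^{-1}D^T)^{-1}(\Delta q-D\Lambda^{-1}\Delta p),\qquad\Delta x=\Lambda^{-1}(\Delta p+D^T\Delta\lambda).
\]
It follows that, with $L$ depending only on $\varepsilon$ and $\delta_0$,
\begin{equation}\label{stab}
\|\Delta x\|_2+\|\Delta\lambda\|_2\leq L(\|\Delta p\|_2+\|\Delta q\|_2).
\end{equation}
In particular, $x(\cdot,D)$ and $\lambda(\cdot,D)$ are $L$-Lipschitz, which proves (a). Being odd, they have zero mean. Applying the variance bound in (F1) to each row and each column of an arbitrary $m\times N$ matrix $W$, we get
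\begin{equation}\label{poinc}
\bE_a\|Wx(a,D)\|_2^2\leq L^2\|W\|_F^2,\qquad\bE_a\|W^T\lambda(a,D)\|_2^2\leq L^2\|W\|_F^2.
\end{equation}

$4^0$. \emph{The loads are Lipschitz in $D$.} Let $D,D'\in\cG$ and $W=D'-D$. The pair $x=x(a,D)$, $\lambda=\lambda(a,D)$ satisfies
\[
h'(x)-D'^T\lambda=-W^T\lambda,\qquad D'x=a+Wx.
\]
By \eqref{stab} for the matrix $D'$,
\[
\|x(a,D')-x(a,D)\|_2\leq L(\|W^T\lambda\|_2+\|Wx\|_2).
\]
This proves continuity of the map. By \eqref{poinc}, it also shows that each \emph{load} $f_j(D)=\bE_a|x_j(a,D)|$ is $2L^2$-Lipschitz on $\cG$ in the Frobenius norm.

$5^0$. \emph{The loads are nearly equal.} Extend $f_j$ to all matrices, keeping its Lipschitz constant, by
\[
F_j(D)=\inf_{D'\in\cG}\left[f_j(D')+2L^2\|D-D'\|_F\right].
\]
Permuting the columns of $D$ preserves $\cG$ and the law of $D$, and it permutes the values $F_j(D)$. Hence $\mu_N=\bE F_j(D)$ does not depend on $j$. As a function of the standard Gaussian matrix $\sqrt ND$, each $F_j$ is $2L^2/\sqrt N$-Lipschitz. By (F1) and the union bound, w.h.p.
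\begin{equation}\label{loads}
D\in\cG\qquad\hbox{and}\qquad\max_j|f_j(D)-\mu_N|\leq N^{-1/4}.
\end{equation}
For fixed $D\in\cG$, the function $a\mapsto\|x(a,D)\|_1/N$ is $L/\sqrt N$-Lipschitz, with mean $N^{-1}\sum_jf_j(D)$. So (F1) and \eqref{loads} give $\|x(a,D)\|_1/N\geq\mu_N-2N^{-1/4}$ w.h.p. In view of \eqref{l1}, the deterministic number $\mu_N$ is at most $\gamma_2+2N^{-1/4}$ for all large $N$. Since $\gamma_2<\gamma_1$, (b) follows from \eqref{loads}. \qed

\subsection{Upper bound on $s_+(A)$}

Fix $\gamma_1>\psi$ and take $\delta'$ from Lemma \ref{lem:dec}. Choose an integer $K\geq2$ with $\delta K/(K-1)<\min[\delta',1]$. Split $\{1,...,n\}$ into $K$ groups whose sizes differ by at most one.

For a group $S$, let $N=n-\Card(S)$. Let $D$ consist of the columns $A_j/\sqrt N$, $j\notin S$, and index the coordinates of $x(\cdot,D)$ by these $j$. Lemma \ref{lem:dec} applies to $D$; suppose that the event in (b) occurs. For $i\in S$, define the $i$-th column of a matrix $X$ by
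\[
X_{ii}=1,\qquad X_{ji}=0\quad(j\in S\setminus\{i\}),\qquad X_{ji}=-\frac{x_j(A_i,D)}{\sqrt N}\quad(j\notin S).
\]
This column lies in $\Ker A$, since $Dx(A_i,D)=A_i$.

Conditionally on $D$, the vectors $A_i$, $i\in S$, are independent and standard Gaussian. Each $x_j(A_i,D)$ is an $L$-Lipschitz function of $A_i$ with zero mean. Each sum $\sum_{i\in S}[\pm x_j(A_i,D)]_+$ is an $L\sqrt n$-Lipschitz function of these vectors, and by oddness its mean is $\Card(S)f_j(D)/2\leq\Card(S)\gamma_1/2$. By (F1) and the union bound, w.h.p., for all $j\notin S$ and both signs,
\[
\max_{i\in S}|x_j(A_i,D)|\leq n^{1/4},\qquad\sum_{i\in S}[\pm x_j(A_i,D)]_+\leq\frac{\gamma_1}2\Card(S)+n^{3/4}.
\]
As $K$ is fixed, w.h.p.\ all this holds for the $K$ groups at once. Then $AX=0$, the diagonal entries of $X$ equal 1, and its other entries are $O(n^{-1/4})$. Each row receives contributions from $K-1$ groups, so that, uniformly in $j$,
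\[
\sum_i[\pm X_{ji}]_+\leq1+(K-1)\frac{(\gamma_1/2+o(1))\,n/K}{\sqrt{n(1-1/K)}}=\left(\frac{\gamma_1}2\sqrt{1-1/K}+o(1)\right)\sqrt n.
\]
Lemma \ref{lem:obs} gives $s_+(A)<\lceil\gamma_1\sqrt n/2\rceil$ w.h.p. Since $\gamma<\psi$ and $\gamma_1>\psi$ were arbitrary and $s_1(A)\leq s_+(A)$, both limits follow.

\paragraph{Normalized columns.}
Let $T$ be the diagonal matrix with entries $\|A_j\|_2/\sqrt m$. By the standard tail bound for $\chi^2$ variables, $\max_j|T_{jj}-1|\to0$ in probability. The normalized matrix has kernel $T\Ker A$. So $\alpha$ changes by a factor $1+o(1)$, and the argument above applies with $TXT^{-1}$ in place of $X$. \qed

\end{document}
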